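# A Worst-Case Perspective on Fixed-Size Memory Buffers for Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continual learner often keeps a buffer of $M$ examples that should lie close to everything it has seen. A recent method maintains this buffer by pooling it with new data and running the greedy $k$-center algorithm again. Each update is nearly optimal for its pool, but how well does the buffer cover the whole stream? We show that its covering radius can be $4M-2$ times the optimum, and that this ratio is exact. No rule that depends only on the pool does better, even with randomization and unlimited computation. We then propose **T**iered **E**viction on **D**ata **S**treams (TEDS), which uses the same $M$ slots and swaps at most one example per arrival. TEDS has ratio below $5.094$ in every metric space, and below $4.311$ in expectation after a random initialization. The best previous ratios known to us are $6$ and $2e\approx5.437$, respectively. Finally, every deterministic rule in the distance-oracle model has ratio at least $4-o(1)$ as $M$ grows.

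**Index Terms**—Continual learning, Memory buffer, Streaming data, $k$-center, Competitive ratio.

## 1 Introduction

A learner that receives data over time can retain only a small part of it. Replay methods therefore depend on a memory buffer that represents the past. One measure of its quality is the *covering radius*, the largest distance from a past example to its nearest buffered example. For Lipschitz losses, this radius limits how far performance on past data can fall below performance on the buffer [12].

Luo, Chen, Zhou and Gong [9] use this principle for noisy streams with distribution shift. Their two-step update first thins the incoming batch. It then pools the survivors with the old buffer and selects $M$ points by the greedy algorithm of Gonzalez [6]. Their analysis assumes that the cover selected at time $t$ has radius of order $\gamma/t$, and derives a cumulative radius of order $\gamma\log t$.

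With a fixed capacity, however, the learner cannot prescribe these radii. Moreover, the greedy guarantee concerns the current pool only. A discarded example is represented by a neighbor, which may itself be discarded later. This raises the question studied here:

> When a buffer is repeatedly rebuilt from its own contents, how far can it fall behind the best $M$-point cover of the whole stream, and how much better can the same $M$ slots be used?

Our answer has three parts.

- **Pooling.** The best ratio attainable by a rule that depends only on the pooled set is exactly $4M-2$, and the greedy update attains it. That update suffers a loss linear in $M$ even on the real line, after only $2M$ arrivals.
- **A better rule.** TEDS has ratio below $5.094$, or $4.311$ with randomization. This improves the ratio $6$ of Forster and Skarlatos [4] and the randomized ratio $2e$ of Charikar et al. [1].
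- **A limit for all deterministic rules.** Ratio $4-o(1)$ is unavoidable in the distance-oracle model. In contrast, larger working memories allow ratio $2+\epsilon$ [7], [10].

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 treats pooling rules and lower bounds. Sections 5 and 6 describe and analyze TEDS, and Section 7 concludes. Complete proofs appear in the appendix.

## 2 Related Work

### 2.1 Coverage-Based Data Selection

Sener and Savarese [12] connected the covering radius to learning, and Luo et al. [9] applied this connection to replay. Wilson [13] showed that one greedy pass over a $\delta$-cover has radius at most twice the optimum plus $\delta$. We study arbitrarily many such passes. Hershkowitz and Kehne [8] proved a ratio linear in the number of centers for the offline reverse greedy algorithm. Our linear lower bound applies to a whole class of streaming rules.

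### 2.2 Streaming $k$-Center

The doubling algorithm of Charikar et al. [1] keeps $M$ centers and has ratio $8$, or $2e$ with a randomly shifted scale. It also maintains clusters that are never split. A buffer has no such obligation, so lower bounds for that model do not transfer to ours.

The closest algorithm to TEDS is that of Forster and Skarlatos [4]. It orders the centers greedily, evicts them in reverse order, and obtains ratio $6$ with one swap per arrival. We use their eviction order, the random shift of [1], and a division of the greedy order into levels as in [3]. Our new ingredient is a middle tier whose members can be displaced by later arrivals.

McCutchen and Khuller [10] and Guha [7] obtain ratio $2+\epsilon$ by storing $O((M/\epsilon)\log(1/\epsilon))$ points. The earlier insertion-only lower bounds that we know [7] concern ratios close to $2$. A threshold of $4$ is known for sliding windows [2], [5], where the proofs rely on the expiration of points. We use the same distance-oracle model and the technique of altering unobserved distances, but our points never expire.

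## 3 Preliminaries

### 3.1 Problem Definition

Features lie in a fixed metric space $(\mathcal X,d)$. Labels, whether clean or noisy, are stored with their features and play no further role. At timestep $t$, a finite batch $\mathcal S_t$ arrives, and an *update rule* chooses
$$\mathcal M_{1:t}\subseteq\mathcal M_{1:t-1}\cup\mathcal S_t,\qquad|\mathcal M_{1:t}|\le M.$$
The initial buffer is empty, and $d(x,\emptyset)=\infty$. Table 1 lists the main quantities.

**TABLE 1.** Main notation.

| Notation | Interpretation |
|---|---|
| $\mathcal S_{1:t}$ | All points seen up to timestep $t$ |
| $\gamma_t$ | The covering radius $\max_{x\in\mathcal S_{1:t}}d(x,\mathcal M_{1:t})$ |
| $r_t$ | The infimum of the radii at which $M$ centers in $\mathcal X$ cover $\mathcal S_{1:t}$ |
| $r_t^{\rm sub}$ | The same quantity with centers restricted to $\mathcal S_{1:t}$ |
| $\operatorname{sep}(V)$ | The smallest distance between distinct points of $V$ |

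The two benchmarks satisfy $r_t\le r_t^{\rm sub}\le2r_t$. A rule has *ratio* $\kappa$ if $\mathbb E[\gamma_t]\le\kappa r_t$ for every fixed stream and every $t$. The expectation is over the randomness of the rule.

The radius has a direct meaning for learning. If the conditional risk $R(x)$ of a predictor is $\lambda$-Lipschitz, then
$$\max_{x\in\mathcal S_{1:t}}R(x)\le\max_{z\in\mathcal M_{1:t}}R(z)+\lambda\gamma_t.$$
Equality holds for the function $R=\lambda\,d(\cdot,\mathcal M_{1:t})$.

### 3.2 The Greedy Order

A *greedy order* $v_0,v_1,\dots$ of a finite set $V$ starts anywhere and repeatedly takes a point farthest from those already taken. Put $\tau_0=\infty$ and $\tau_j=d(v_j,\{v_0,\dots,v_{j-1}\})$. We use the following standard facts.

**Lemma 1** ([6]).

1. *Any $M+1$ distinct points of $\mathcal S_{1:t}$ have separation at most $2r_t$.*
2. *The sequence $(\tau_j)$ is nonincreasing. For $j\ge1$, every point of $V$ is within $\tau_j$ of $\{v_0,\dots,v_{j-1}\}$, and $\operatorname{sep}(\{v_0,\dots,v_j\})=\tau_j$.*

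## 4 Theoretical Study

### 4.1 The Exact Ratio of Pooling Rules

**Definition 1 (Pooling Rule).** *A pooling rule has the form $\mathcal M_{1:t}=F(\mathcal M_{1:t-1}\cup\mathcal S_t)$, where $F$ maps each finite set to a subset of at most $M$ points. The map may use fresh randomness at each call, and may depend arbitrarily on the space and on the identities of the points.*

The *greedy pooling rule* keeps the first $M$ points of a greedy order. It is the second step of the update in [9].

**Theorem 1 (Upper Bound for Greedy Pooling).** *Every run of the greedy pooling rule satisfies*
$$\gamma_t\le\min\{2t,\,4M-2\}\,r_t.$$
*If each batch is first replaced by a subset that covers it within $\gamma'$, the bound increases by at most $\gamma'$.*

Thus the ratio cannot grow indefinitely with time. One might hope to lower its limit by solving each $k$-center instance exactly, or by assigning fixed priorities to the points. The next theorem excludes all such modifications.

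**Theorem 2 (Lower Bound for All Pooling Rules).** *For every $M\ge1$ and $\epsilon>0$, there is a finite metric space on which every pooling rule has a stream of single points with*
$$\mathbb E[\gamma_t]>(4M-2-\epsilon)\,r_t.$$

The optimal pooling ratio is therefore exactly $4M-2$. Against $r_t^{\rm sub}$, it is at least $2M-1$. The space in Theorem 2 is very large, but for the greedy rule a short Euclidean stream already gives a linear loss.

**Proposition 1.** *Let $M\ge2$, and start each greedy order at a uniformly random point, as in [9]. There is a stream of $2M$ single points in $\mathbb R$ for which $r^{\rm sub}_{2M}\le3$, while $\gamma_{2M}\ge M-1$ with probability at least $1-1/M$.*

### 4.2 A Lower Bound for Arbitrary Deterministic Rules

In the *distance-oracle model* [2], [7], a rule learns the distances from each arriving point to the points currently stored, and nothing else about the space. It may remember all these numbers and compute without restriction.

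**Theorem 3 (The Cost of Having Only $M$ Slots).** *Let $m\ge1$ be an integer and let $M\ge2^{m+1}(m+2)^2$. For every deterministic rule in the distance-oracle model, there is a stream of single points in a finite metric space with*
$$\gamma_t\ge\frac{4m}{m+1}\,r_t^{\rm sub}>0.$$

This gives ratio $4-O(1/\log M)$ against either benchmark. The proof attaches leaves of slowly increasing length to the stored points. Exchanging a stored point for its new leaf leaves an earlier point poorly covered. Refusing all such exchanges becomes equally costly once distant points claim most of the slots.

## 5 The Proposed TEDS Method

Theorem 2 shows that a constant ratio requires information beyond the pooled set. TEDS keeps one scale $u$, together with a tier and an index for each stored point.

### 5.1 Thresholds

Let $c=2.5468\ldots$ be the real root of $c^3-2c^2-c-1=0$, and set
$$\theta=c-1,\qquad\alpha=c-\frac1c,\qquad\sigma=\theta^2=2+\frac1c,\qquad D=c\theta.$$
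Numerically, $(\theta,\alpha,\sigma,D)\approx(1.547,\,2.154,\,2.393,\,3.939)$. Hence $1<\theta<\alpha<\sigma<c<D$ and $2\sigma<\theta+D$. Direct substitution gives
$$\theta+1=c,\qquad\theta+\sigma=c\theta,\qquad\theta+D=c\alpha,\qquad\alpha+D=c\sigma=\theta D.\tag{1}$$
For a shift $\xi\in[0,1)$, define the grid of scales $G=\{D^{\xi+j}:j\in\mathbb Z\}$.

### 5.2 Admission, Eviction and Rebuilding

The buffer consists of a high tier $\mathcal H$, a middle tier $\mathcal N$ and a low tier $\mathcal L$. Initially all three are empty and $u=0$. The points of a batch are processed one at a time, in any order.

**Algorithm 1.** TEDS update for an arriving point $x$.

```
 1  if d(x, L) ≤ θu or d(x, N) ≤ αu then reject x
 2  else if d(x, H) > Du then add x to H
 3  else if d(x, H ∪ N) > σu then add x to N
 4  else reject x
 5  if |H| + |N| + |L| = M + 1 then
 6      if N and L are both empty then                  (rebuild)
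 7          V ← H;  u ← largest element of G that is ≤ sep(V)
 8          compute a greedy order v_0, ..., v_M of V
 9          H ← {v_j : τ_j > Du}
10          N ← {v_j : σu < τ_j ≤ Du}
11          L ← {v_j : τ_j ≤ σu}
12      if L is nonempty then evict its member of largest index
13      else evict a member of N that is closest to H
```

After a rebuild, $\tau_M=\operatorname{sep}(V)<Du$, so there is always a point to evict. An arrival costs $O(M)$ operations if the distances from middle points to $\mathcal H$ are maintained. A rebuild costs $O(M^2)$, and each rebuild after the first multiplies $u$ by at least $D$.

The gap between $\alpha$ and $\sigma$ is deliberate. A new high point may enter within $\sigma u$ of a middle point and later cause its eviction. This is affordable because older data remain close to the high tier. In return, a point rejected in favor of a middle point is never farther than $(\alpha+D)u$ from the high tier, which limits the error inherited at the next rebuild.

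## 6 Theoretical Analysis of the TEDS Method

Define the nondecreasing function
$$g(\lambda)=\begin{cases}\theta+\lambda,&1\le\lambda<\theta,\\ c\theta,&\theta\le\lambda<\alpha,\\ c\alpha,&\alpha\le\lambda<\sigma,\\ c\sigma,&\lambda\ge\sigma.\end{cases}$$

**Lemma 2.** *Before the first rebuild, $\gamma_t=0$. Afterwards, $u\le2r_t$ and $\gamma_t\le u\,g(2r_t/u)$.*

The thresholds make $g(\lambda)/\lambda$ equal to $c$ at the left endpoint of each of the four intervals. This yields our main algorithmic result.

**Theorem 4 (Covering Guarantee of TEDS).** *In every metric space, for every $M\ge1$, every stream and every $t$, the following hold.*

1. *For each fixed $\xi$, $\gamma_t\le2c\,r_t\le5.094\,r_t$.*
2. *If $\xi$ is uniform on $[0,1)$ and independent of the stream, then*
$$\mathbb E[\gamma_t]\le\frac{2}{\ln D}\left(\theta+\ln\theta+\frac{c}{c+1}+\frac1D\right)r_t\le4.311\,r_t.$$

The randomized version also satisfies the first bound on every run. Neither version needs the length of the stream or the range of its distances. Since each arrival causes at most one swap, the first bound also improves the ratio $6$ of [4] for insertion-only $k$-center with worst-case recourse one.

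## 7 Conclusion and Future Work

Rebuilding a buffer from the pooled data has optimal ratio exactly $4M-2$. A scale, three tiers and a retained greedy order reduce the ratio to below $5.094$ without additional slots.

We have not determined the optimal deterministic constant. In the distance-oracle model it lies between $4$ and $5.094$ for large $M$. It also remains open whether randomization can beat $4$, and how the guarantees change when the feature map is retrained during the stream.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

In any cover by $M$ balls, two of the $M+1$ points share a ball. This proves part 1.

The point $v_j$ is farthest from the preceding points. This gives the covering statement and $\tau_{j+1}\le\tau_j$. For $i<k\le j$ we then have $d(v_i,v_k)\ge\tau_k\ge\tau_j$, with equality throughout for some pair with $k=j$. □

### A.2 Proof of Theorem 1

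If a pool at a time $s\le t$ has more than $M$ points, Lemma 1 shows that the retained points cover it within $\tau_M\le2r_t$. Hence every point $x$ that entered a pool has a chain $x=x_0,x_1,\dots,x_n\in\mathcal M_{1:t}$ of stream points, with $n\le t$ and steps of length at most $2r_t$. This gives the bound $2t\,r_t$.

For $r>r_t$, partition $\mathcal S_{1:t}$ into at most $M$ parts of diameter at most $2r$. Starting at $x_0$, jump to the last chain point in the current part, take the next step of the chain, and repeat. No part is visited twice, so we reach $x_n$ after at most $M$ jumps and $M-1$ steps. Thus $d(x,x_n)\le(4M-2)r$. Now let $r\downarrow r_t$.

A point removed during thinning is within $\gamma'$ of a point that enters a pool, which proves the last assertion. □

### A.3 Proof of Theorem 2

Following the idea of Yao [14], we use Ramsey theory to make the behavior of the rule depend only on an order. An *ordered metric space* is a metric space with a linear order. A *copy* is the image of an order-preserving isometric embedding.

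**Nešetřil's theorem** ([11]). *For all finite ordered metric spaces $\mathcal A,\mathcal B$ and every integer $k\ge1$, there is a finite ordered metric space $\mathcal X$ with the following property. For every $k$-coloring of the copies of $\mathcal A$ in $\mathcal X$, there is a copy of $\mathcal B$ in which all copies of $\mathcal A$ have the same color.*

**The space and the stream.** Let $n$ be large. The space $\mathcal B$ has layers $V_1,\dots,V_{2M}$, each of $2n(M+1)^2$ points, and hubs $z_1,\dots,z_M$. Join any two points in the same or consecutive layers by an edge of length $2$. Join $z_k$ to all of $V_{2k-1}\cup V_{2k}$ by edges of length $1$. Take the shortest-path metric.

Distinct points in the same or consecutive layers are at distance $2$. The function equal to $2i$ on $V_i$ and to $4k-1$ at $z_k$ is $1$-Lipschitz, so $d(V_1,V_{2M})\ge4M-2$.

The stream lists the layers in turn, each in $n$ blocks. A block consists of $(M+1)^2$ points, each declared larger than all earlier points, followed by $(M+1)^2$ points, each declared smaller than all earlier points. The hubs come last in the order and are not streamed. They show that $r_t\le1$.

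Let $\mathcal A$ consist of $M+1$ ordered points at mutual distance $2$. Take $\mathcal X$ from Nešetřil's theorem with $2^{M+1}$ colors.

**Fixing a pattern.** Let $F$ be a pooling rule on $\mathcal X$. Suppose that it discards from some set of at most $M$ points with positive probability. Streaming a minimal such set gives $r_t=0<\mathbb E[\gamma_t]$, and we are done.

We may therefore assume that $F$ discards only at an *overflow*, when the pool has $M+1$ points. Any $M+1$ consecutive arrivals include an overflow, so each half-block contains at least $M+1$ overflows.

Color each copy of $\mathcal A$ by a most likely set of ranks discarded from it by $F$, with rank $1$ denoting the smallest point. Run the stream in a copy of $\mathcal B$ with a single color $J$. Then $J\ne\emptyset$. At every overflow inside two consecutive layers, exactly the ranks in $J$ are discarded with probability at least $2^{-(M+1)}$.

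**One block can replace the whole buffer.** Call the points stored at the start of a block *old*. We claim that no old point survives if every overflow of the block follows the pattern $J$. Put $j=\min J$ and $j'=\max J$.

In the first half, the old points are the smallest in each pool. An overflow with at least $j$ old points removes one of them. There are at most $M$ old points, so the last overflow of this half has fewer than $j$. Its points of rank above $j'$ are therefore new, and they are retained. Consequently, the largest $M+1-j'$ stored points at the middle of the block are new.

In the second half, those points remain the largest and are never discarded. Each overflow discards the point of rank $j'$, which is the largest of the others. All arrivals are now smaller than every earlier point. Hence $M$ overflows remove all the other points that were stored at the middle of the block. This proves the claim.

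**Crossing the layers.** Suppose the buffer lies in $V_i$ when layer $i+1$ begins. All pools during that layer lie in $V_i\cup V_{i+1}$. Conditionally on the past, each block follows $J$ throughout with probability at least $p=2^{-2(M+1)^3}$. After one such block, the buffer lies in $V_{i+1}$ for the rest of the layer.

The final buffer thus lies in $V_{2M}$ with probability at least $1-2M(1-p)^n$. In that event $\gamma_t\ge4M-2$. Choosing $n$ large in terms of $M$ and $\epsilon$ finishes the proof. □

### A.4 Proof of Proposition 1

Stream the $M-1$ negative points $-3M-3i$, for $1\le i<M$, and then $0,1,\dots,M$. Covering the two groups at radius $3$ requires at most $\lceil(M-1)/3\rceil+\lceil(M+1)/7\rceil\le M$ stream points.

Suppose that when $j\ge1$ arrives, the buffer consists of the negative points and one nonnegative point $w\in\{j-2,j-1\}$. The unique closest pair is $\{w,j\}$. By Lemma 1, the last point of the greedy order belongs to this pair.

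If the order starts at $j$, then $j$ is kept. If it starts at a negative point, then $j$ is chosen second and is again kept. So $j$ replaces $w$ unless the order starts at $w$, which has probability $1/(M+1)$.

The assumed form of the buffer persists unless this happens twice in succession. The probability of such a pair of events is at most $M/(M+1)^2\le1/M$. Otherwise the final $w$ is at least $M-1$, and the point $0$ is at distance at least $M-1$ from the buffer. □

### A.5 Proof of Theorem 3

Call a pair *revealed* if its earlier point is stored when its later point arrives. Changing only unrevealed distances does not change the run of a deterministic rule.

Set $N=M-m-1$, $Q=2^{m+1}(m+1)$, and $\ell_j=(m+j)/(2m)$ for $0\le j\le m$. Thus $\ell_0=1/2$ and $\ell_m=1$.

**The provisional stream.** There are $N$ sites, each starting with two *twins*. Define a metric $\rho$ on the twins, equal to $1/2$ within a site and to $1$ between sites. Every point $p$ has a base $b(p)$ and a height $h(p)$. A twin is its own base and has height $0$. Distinct points have provisional distance
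$$d_0(p,p')=\rho(b(p),b(p'))+h(p)+h(p').$$

In round $0$, present all twins. The rule *fails* at a site if neither twin is stored at the end of the round. If there is no failure, let $A_0$ be the set of sites $i$ with exactly one stored twin. Call that twin the *root* $x_i$.

In round $j=1,\dots,m$, present a *leaf* $q_{ij}$ with base $x_i$ and height $\ell_j$ for each $i\in A_{j-1}$. This leaf belongs to site $i$. The rule fails at $i\in A_{j-1}$ if $x_i$ is not stored at the end of the round. If there is no failure, let $A_j$ consist of those $i\in A_{j-1}$ whose leaf $q_{ij}$ is not stored. Stop at the first round with a failure.

Counting stored points gives $M-|A_0|\le2(m+1)$ and $M-|A_j|\le2(M-|A_{j-1}|)$. Hence
$$M-|A_j|\le2^{j+1}(m+1).\tag{2}$$
After round $j$, a site in $A_j$ has only its root stored. Therefore a revealed pair within a site is either the twin pair or a root with one of its leaves.

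**Case 1: the rule fails in round $j$ at a site $i^*$.** Within every site other than $i^*$, replace $d_0$ by $\min\{d_0,\ell_j\}$. Add to each of these sites a hub of height $\ell_j/2$, at distance $\ell_j/2$ from all its points. Between different sites, use $1+h(p)+h(p')$.

Each site is a metric space on which $h$ is $1$-Lipschitz, and its distances are at most $1+h(p)+h(p')$. These facts give the triangle inequalities involving two sites. Those involving three sites are immediate. No revealed distance has changed, since revealed distances within a site are at most $\ell_j$.

Now present the hubs. The $N-1$ hubs and the at most $m+2$ points of site $i^*$ give $r_t^{\rm sub}\le\ell_j/2$.

If $j=0$, site $i^*$ has no stored point, so $\gamma_t\ge1\ge4r_t^{\rm sub}$.

If $j\ge1$, the only point of site $i^*$ that can be stored is $q_{i^*j}$. Let $y$ be the twin discarded in round $0$ if $j=1$, and let $y=q_{i^*,j-1}$ otherwise. Its distance to $q_{i^*j}$ is $\ell_{j-1}+\ell_j$. Its distance to every other site is at least $1+h(y)\ge2\ell_{j-1}$. Therefore
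$$\gamma_t\ge2\ell_{j-1}\ge\frac{4\ell_{j-1}}{\ell_j}\,r_t^{\rm sub}\ge\frac{4m}{m+1}\,r_t^{\rm sub}.$$

**Case 2: the rule never fails.** All roots of $A_{j-1}$ are stored throughout round $j$. By (2), fewer than $Q$ leaves are stored whenever a leaf arrives. Coloring in order of arrival thus divides the leaves of each round into at most $Q$ classes that contain no revealed pair. There are at most $mQ$ classes in total.

Put $R=mQ+m+3$, and present $M-R$ *remote* points. Each has height $0$ and is its own base, at $\rho$-distance $3$ from all other bases. The hypothesis on $M$ and (2) give $|A_m|\ge M-Q>R$. The rule must therefore lose a remote point or the root of some site $i^*\in A_m$. If it loses no such root, choose $i^*\in A_m$ arbitrarily.

Assign tags as follows. Twins and remote points have tag $0$. Each leaf of site $i^*$ has a tag of its own. Every other leaf is tagged by its class. Points with the same tag $\kappa$ have the same height $h(\kappa)$. Define the star metric
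$$\delta(\kappa,\kappa')=h(\kappa)+h(\kappa')\quad\text{for }\kappa\ne\kappa',\qquad\delta(\kappa,\kappa)=0.$$

Add a base $*$, at $\rho$-distance $1$ from the twins of $i^*$, $1/2$ from all other twins, and $3$ from the remote points. Then $\rho$ is still a metric, because its nonzero values on non-remote bases lie in $[1/2,1]$.

Distinct points have distinct (base, tag) pairs. Give these pairs the product metric $\rho+\delta$. It differs from $d_0$ only between leaves with the same tag, and no such pair was revealed.

Present the hubs $(*,\kappa)$, where $\kappa$ is $0$ or a class. The hubs, the points of site $i^*$ and the remote points number at most
$$(mQ+1)+(m+2)+(M-R)=M.$$
They cover the stream within $1/2$, so $r_t^{\rm sub}\le1/2$.

A lost remote point is at distance at least $3$ from all other points. If none was lost, site $i^*$ has no stored point. Its leaf $q_{i^*m}$ then has $\rho$-distance and $\delta$-distance at least $1$ from every stored point, including any hub. In both cases, $\gamma_t\ge2\ge4r_t^{\rm sub}$.

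Finally, each constructed stream contains at least $2N>M$ distinct points, so $r_t^{\rm sub}>0$. □

### A.6 Proof of Lemma 2

While $u=0$, every new distinct point enters $\mathcal H$, so $\gamma_t=0$.

A *phase* runs from one rebuild until just before the next. Fix a phase with initial set $V$, and rescale distances so that $u=1$. Let $\mathcal N^+$ contain all points that have belonged to $\mathcal N$ so far in this phase. Both $\mathcal H$ and $\mathcal N^+$ only grow during the phase.

**Step 1: separation.** Throughout the phase,
$$\operatorname{sep}(\mathcal H)>D,\qquad\operatorname{sep}(\mathcal N)>\sigma,\qquad d(\mathcal N,\mathcal H)>\alpha,\tag{3}$$
where a minimum over no pairs is infinite. Lemma 1 gives these inequalities at the rebuild, and lines 1–3 preserve them. The same lines show that a point admitted during the phase is farther than $\theta$ from every other stored point.

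**Step 2: coverage.** At the rebuild, $\mathcal H$ and $\mathcal H\cup\mathcal N$ are prefixes of the greedy order. A later addition to $\mathcal N$ has failed the test in line 2. Hence
$$d(v,\mathcal H)\le D\quad(v\in V\cup\mathcal N^+),\qquad d(v,\mathcal H\cup\mathcal N^+)\le\sigma\quad(v\in V).\tag{4}$$

We claim that every point $x$ seen so far has at least one of two types:

- **Type I:** $d(x,V)\le\theta$.
- **Type II:** $d(x,\mathcal H\cup\mathcal N^+)\le\sigma$ and $d(x,\mathcal H)\le\alpha+D$.

By (4) and (1), the claim implies
$$d(x,\mathcal H)\le\alpha+D=c\sigma=\theta D\quad\text{for every point }x\text{ seen so far}.\tag{5}$$

Consider first an arrival during the phase. If line 1 rejects it because of $\mathcal L\subseteq V$, it has Type I. If line 1 rejects it because of $\mathcal N$, it has Type II by (4). A point added to $\mathcal H$ has Type II trivially. A point handled by line 3 or 4 is within $D$ of $\mathcal H$ and within $\sigma$ of the updated set $\mathcal H\cup\mathcal N^+$, so it also has Type II.

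For points seen up to the rebuild, use induction on the phases. In the first phase they all belong to $V$. Otherwise, let $u'$ be the preceding scale, measured in the current units. The set $V$ is the final high tier of the preceding phase. By (5) for that phase, all these points are within $\theta Du'$ of $V$. By (3), $\operatorname{sep}(V)>Du'$. Since $Du'$ is a grid value, line 7 gives $u\ge Du'$. These points therefore have Type I, and the claim follows.

**Step 3: the radius.** Put $\lambda=2r_t$. Lemma 1 gives $\lambda\ge\operatorname{sep}(V)\ge1$. If $\lambda\ge\sigma$, then (5) gives $\gamma_t\le g(\lambda)$. Assume from now on that $\lambda<\sigma$.

*Suppose a middle point has been evicted in this phase.* Consider any such point $y$. Just before its eviction, $\mathcal L$ was empty and $\mathcal H\cup\mathcal N$ had $M+1$ points. By Lemma 1, two of them were within $\lambda<\sigma$. By (3), they belonged to different tiers. The choice in line 13 then gives, at that moment,
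$$\alpha<d(y,\mathcal H)\le\lambda.$$
Thus $g(\lambda)=c\alpha$, and every point of $\mathcal N^+$ is within $\sigma$ of the current buffer. Type II points are within $2\sigma<\theta+D$ of the buffer. Type I points are within $\theta+D$ by (4). Hence $\gamma_t\le\theta+D=g(\lambda)$.

*Suppose no middle point has been evicted in this phase.* Then $\mathcal N^+=\mathcal N$. Type II points are within $\sigma<c=g(1)\le g(\lambda)$ of the buffer. By (4), Type I points are within $\theta+\sigma=c\theta$. This suffices when $\lambda\ge\theta$.

If $\lambda<\theta$, let $v_j$ be the most recently evicted point. It exists because every rebuild is followed by an eviction. Just before $v_j$ was evicted, the $M+1$ stored points were $v_0,\dots,v_j$ and the points admitted during the phase. Two of them were within $\lambda<\theta$. By Step 1, both belonged to $\{v_0,\dots,v_j\}$, so $\tau_j\le\lambda$.

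The points $v_0,\dots,v_{j-1}$ are still stored and cover $V$ within $\tau_j$. Type I points are therefore within $\theta+\lambda=g(\lambda)$ of the buffer. □

### A.7 Proof of Theorem 4

We may assume that the first rebuild has occurred. Whether it has occurred by time $t$ does not depend on $\xi$.

On each of its four intervals, $g(\lambda)/\lambda$ decreases from the value $c$. Lemma 2 therefore gives $\gamma_t\le2c\,r_t$, which proves part 1.

For part 2, let $u^*$ be the largest grid value not exceeding $2r_t$, and put $\lambda^*=2r_t/u^*$. Since $\xi$ is uniform and $r_t$ is fixed, $\lambda^*$ has density $1/(\lambda\ln D)$ on $[1,D)$.

If $u=u^*$, Lemma 2 gives $\gamma_t\le u^*g(\lambda^*)$. Otherwise $u\le u^*/D$, and the bound $g\le\theta D$ gives
$$\gamma_t\le\theta Du\le\theta u^*\le u^*g(\lambda^*).$$
Consequently,
$$\mathbb E[\gamma_t]\le\frac{2r_t}{\ln D}\int_1^D\frac{g(\lambda)}{\lambda^2}\,d\lambda.$$
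The four intervals contribute, in order,
$$\theta-1+\ln\theta,\qquad c\Big(1-\frac\theta\alpha\Big)=\frac c{c+1},\qquad c\Big(1-\frac\alpha\sigma\Big)=\frac1D,\qquad c\Big(1-\frac\sigma D\Big)=1.$$
Their sum is $\theta+\ln\theta+c/(c+1)+1/D<2.955$. Since $\ln D>1.371$, the expected ratio is below $4.311$. □
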